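# It Matters Which Way You Regress: Worst-Case Speeds of Exact Residual Augmentations for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How strongly can a regression residual depend on the regressor? The residual augmentations of Xu, Meng, and Yu remove linear correlation, but the speed of the resulting samplers is governed by maximal correlation. We prove that if $(X,Y)$ has a log-concave density and $Y$ has dimension $k$, then the squared maximal correlation between $X$ and $Y-E[Y|X]$ is at most $1-1/\{15(k+1)\}$, whatever the dimension of $X$. A simple example reaches $1-1/(k+1)$. No smoothness, symmetry, or condition number is involved. It follows that the two directions of regression carry different guarantees. Over all jointly log-concave posteriors with $p$ parameters and $n$ missing values, the worst-case relaxation time is of order $n$ for the direct residual augmentation, and of order $p$ for the interwoven indirect one. These are iteration counts for samplers that use exact regression functions and exact conditional draws. The guarantee can fail if the regression is linearized, or if only the full conditionals are log-concave. In probit regression, the direct residual has a bound valid for every design with a proper posterior, yet it can be slower than the standard sampler by a factor of order $n$.

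**Key Words:** Brascamp–Lieb inequality; Data augmentation; Interweaving; Maximal correlation; Moment map; Probit regression.

## 1. RESIDUAL AUGMENTATIONS: WHAT DOES ZERO CORRELATION BUY?

### 1.1 Two Regressions, Two Samplers

Let $\theta\in\mathbb R^p$ be a parameter and $Y_{\rm mis}\in\mathbb R^n$ the missing data. All distributions are conditional on the observed data, which we omit from the notation. By the *rate* $r$ of a sampler we mean the norm of its Markov operator on the square-integrable functions of $\theta$ with posterior mean zero. Its *relaxation time* is $t=1/(1-r)$.

The data augmentation (DA) algorithm of Tanner and Wong (1987) iterates $\theta\to Y_{\rm mis}\to\theta$, each arrow being a conditional draw. Its rate is $\mathcal R^2(\theta,Y_{\rm mis})$, where $\mathcal R$ is the maximal correlation (Liu, Wong, and Kong 1994). For any pair $(X,W)$,

$$1-\mathcal R^2(X,W)=\inf_g\frac{E\,\mathrm{var}\{g(W)\mid X\}}{\mathrm{var}\,g(W)}.\tag{1.1}$$

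Given a second augmentation $\tilde Y_{\rm mis}$, the interweaving strategy of Yu and Meng (2011) iterates $\theta\to Y_{\rm mis}\to\tilde Y_{\rm mis}\to\theta$. Its operator is a product of three conditional expectations, so

$$r\le \mathcal R(\theta,Y_{\rm mis})\,\mathcal R(Y_{\rm mis},\tilde Y_{\rm mis})\,\mathcal R(\tilde Y_{\rm mis},\theta).\tag{1.2}$$

Xu, Meng, and Yu (2013), developing a proposal in Yu and Meng's rejoinder, studied two ways of making a factor in (1.2) small. The direct and indirect residual augmentations are

$$\text{DRA: }\ \tilde Y_{\rm mis}=Y_{\rm mis}-E[Y_{\rm mis}|\theta],\qquad \text{IRA: }\ \tilde Y_{\rm mis}=\theta-E[\theta|Y_{\rm mis}].\tag{1.3}$$

We write $t_{\rm DA}$ for the relaxation time of the original sampler, $t_{\rm DRA}$ for that of the DA algorithm based on the direct residual, and $t_{\rm IRA}$ for that of interweaving $Y_{\rm mis}$ with the indirect residual.

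### 1.2 From Normality to Log-Concavity

Under joint normality a residual is independent of its regressor, and both residual samplers give independent draws. The same fact underlies optimal partial noncentering in normal hierarchical models (Papaspiliopoulos, Roberts, and Sköld 2007). Xu, Meng, and Yu (2013) also bounded the interweaving rate for bivariate scale mixtures of normals, in terms of a maximal correlation with the mixing variable. In these models the regressions are linear.

More recent results treat much wider classes of targets. Ascolani, Lavenant, and Zanella (2024) bound the Gibbs sampler under log-concavity through a condition number. Qin and Hobert (2019) and Ascolani and Zanella (2025) analyze the standard probit sampler. These results do not cover (1.3), because subtracting a nonlinear regression function can destroy log-concavity, and even convexity of the support.

We therefore ask whether taking residuals, by itself, limits the maximal correlation. The answer is not obvious. A residual has constant conditional mean, but its spread, shape, and support may all reveal the regressor, and a high-dimensional regressor has many directions in which to alter them. We know of no earlier bound of this kind for general log-concave distributions.

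Section 2 gives the answer, up to a constant factor, and Section 3 applies it to probit regression. Section 4 describes what remains open. The longer proofs are in the appendices.

## 2. A BOUND THAT DEPENDS ONLY ON THE DIMENSION OF THE RESPONSE

### 2.1 The Main Result

A density is log-concave if it equals $e^{-V}$ with $V$ convex. The value $+\infty$ is allowed, so convex constraints are included.

**Theorem 1.** *If $(X,Y)$ has a log-concave density on $\mathbb R^m\times\mathbb R^k$, then*

$$\mathcal R^2\bigl(X,\;Y-E[Y|X]\bigr)\le 1-\frac1{15(k+1)}.\tag{2.1}$$

*For all $m,k\ge1$ there is such a pair for which the left side is at least $1-1/(k+1)$.*

For example, every square-integrable function of a scalar residual keeps, on average, at least $1/30$ of its variance when the regressor is revealed. This holds for any number of regressors.

**Corollary 2.** *Taking suprema over all log-concave joint posterior densities of $(\theta,Y_{\rm mis})\in\mathbb R^p\times\mathbb R^n$,*

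$$n+1\le\sup t_{\rm DRA}\le15(n+1),\qquad p+1\le\sup t_{\rm IRA}\le30(p+1).\tag{2.2}$$

The first upper bound is (2.1) with $X=\theta$. For the second, apply (2.1) with $X=Y_{\rm mis}$ to the middle factor of (1.2), and use $\sqrt{1-s}\le1-s/2$. Inequality (2.1) is proved in Appendices A and B. The lower bounds come from the next example.

### 2.2 Illustrating the Asymmetry

Let $X\sim\mathrm{Gamma}(k+1)$, and given $X$ let $Y$ be uniform on $(-X,X)^k$. The joint density is proportional to

$$e^{-x}\,\mathbf 1\{\|y\|_\infty<x\},\tag{2.3}$$

which is log-concave. Here $E[Y|X]=0$, so the residual is $Y$ itself. Moreover, $A=\|Y\|_\infty$ is $\mathrm{Gamma}(k)$, and $X-A$ is a standard exponential variable independent of $Y$. Hence

$$\mathcal R^2(X,Y)\ge\mathrm{corr}^2(X,A)=\frac{k}{k+1}.$$

Appending independent standard normal coordinates to $X$ proves the last assertion of Theorem 1.

First take $\theta=X$ and $Y_{\rm mis}=Y$. The DRA changes nothing, so $t_{\rm DRA}\ge n+1$. The indirect residual $X-A-1$ is independent of $Y_{\rm mis}$, so the IRA gives independent draws.

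Now take $\theta=Y$ and $Y_{\rm mis}=X$. The indirect residual is $\theta$ itself, so interweaving reduces to the original DA and $t_{\rm IRA}\ge p+1$. This time the DRA gives independent draws. This completes the lower bounds in (2.2).

In terms of worst-case speed, one should thus regress the lower-dimensional block on the higher-dimensional one. The relaxation time is then at most $30(k+1)$, with $k=\min(n,p)$.

Choosing the direction separately for each posterior cannot improve this order. To see this, let $X\sim\mathrm{Gamma}(2k+1)$, and given $X$ let $\theta$ and $Y_{\rm mis}$ be independent and uniform on $(-X,X)^k$. Their joint density is proportional to $\exp\{-\max(\|\theta\|_\infty,\|Y_{\rm mis}\|_\infty)\}$. Both regression functions vanish, so both residual samplers are the original DA. The two norms equal $X$ times independent $\mathrm{Beta}(k,1)$ variables, and their correlation is

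$$\Bigl\{1+\frac{2k+2}{k(k+2)}\Bigr\}^{-1}\ge\frac k{k+2}.$$

Therefore $t_{\rm DRA}=t_{\rm IRA}\ge(k+2)/4$. Unequal dimensions are again handled by appending independent normal coordinates.

### 2.3 Two Conditions That Cannot Be Dropped

The regression function cannot be replaced by its least-squares linear approximation. In (2.3), with $\theta=X$ and $Y_{\rm mis}=Y$, the two blocks are uncorrelated. The linearized indirect residual is then $\theta-E\theta$, and its interweaving sampler has relaxation time at least $n+1$, although $p=1$.

Nor is it enough for the full conditionals to be log-concave. Let $X\sim N(0,s^2)$ and $Y|X\sim N(0,e^{2X})$. Both full conditionals are log-concave, and the residual is $Y$. But $\log|Y|$ equals $X$ plus independent noise of fixed variance, so $\mathcal R(X,Y)\to1$ as $s\to\infty$.

### 2.4 Why Residuals Are Special

Let $e^{-\varphi}$ be the density of $X$, and let $q_x$ be the conditional density of the residual. Since $q_x$ has mean zero for every $x$, its score with respect to $x$ is uncorrelated with every linear function of the residual.

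This orthogonality is the condition under which one can use a technique from the recent proof of the logarithmic Brunn–Minkowski conjecture (OpenAI 2026), extended from symmetric to centered measures by Liu, Sun, and Xiong (2026). After an approximation, it shows that $q_x$ moves in total variation at speed at most about $\sqrt{k+1}$, when $x$ is measured in the metric $\nabla^2\varphi$. This step is an infinitesimal stability estimate, in the spirit of Figalli, Maggi, and Pratelli (2009). The use of strengthened Brunn–Minkowski inequalities to obtain stability appears in Kolesnikov and Milman (2022).

It remains to pass from total variation to maximal correlation. The usual route goes through isoperimetry and conductance (e.g., Andrieu et al. 2024). We work directly with (1.1). The conditional mean of $g$ is too sensitive to small changes in total variation, so we replace it by a weighted average of conditional quantiles. We then apply the inequality of Brascamp and Lieb (1976): for $X$ with density $e^{-\varphi}$ on an open convex set, where $\nabla^2\varphi$ is positive definite,

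$$\mathrm{var}\,h(X)\le E\bigl[\nabla h^\top(\nabla^2\varphi)^{-1}\nabla h\bigr].\tag{2.4}$$

The Hessian cancels, and the dimension of $X$ never enters.

## 3. AN ILLUSTRATION VIA PROBIT REGRESSION

The main example of Xu, Meng, and Yu (2013) is

$$Y_{{\rm obs},i}=\mathrm{sign}(Y_{{\rm mis},i}),\qquad Y_{{\rm mis},i}\,|\,\theta\sim N(X_i\theta,1),\qquad i=1,\dots,n,$$

with a flat prior. The original DA is the sampler of Albert and Chib (1993). The joint posterior has a convex quadratic potential restricted to a convex set, so it is log-concave whenever it is proper.

**Proposition 3.**

(a) *For every design and every dataset with a proper posterior, $t_{\rm DRA}\le15(n+1)$. In contrast, $t_{\rm DA}$ is unbounded over designs even for $n=2$ and $p=1$.*

(b) *Suppose that the model has only an intercept and that exactly half the responses are positive. Then $t_{\rm DA}\le\pi$, while $t_{\rm DRA}\ge cn$ for an absolute constant $c>0$. The same lower bound, with $c$ depending on $b$, holds for the DA based on $\tilde Y_{{\rm mis},i}=Y_{{\rm mis},i}-b_i\theta$ with fixed $b_i\in[b,1]$, $b>0$.*

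The proof is in Appendix C. Thus the direct residual protects against unfavorable designs, but it attains its worst-case order on a very simple dataset. The reason is that each residual confines $\theta$ to a half-line, and $n$ such constraints leave an interval of length about $1/n$. The posterior standard deviation is of order $n^{-1/2}$.

The linear scheme in (b) is the one used in the sampling stage of Xu, Meng, and Yu's prototype algorithm. They found little further gain from interweaving it with the standard sampler on their dataset. In the setting of (b) the gain is unbounded, since (1.2) keeps the interwoven rate at or below $(1-1/\pi)^{1/2}$ for all $n$.

## 4. LIMITATIONS AND OPEN QUESTIONS

Our bounds count iterations of exact samplers. Drawing $\theta$ given a nonlinear residual can be as hard as the original problem, and we make no claim about computing time. Section 2.3 shows that the obvious linear approximation can lose the guarantee. It would be useful to know how accurate an approximate regression function must be in order to keep it.

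We have also not found the best constant in (2.1). It may be that $\mathcal R^2\le k/(k+1)$ always holds, which would make (2.3) extremal. We can prove this in the following case (Appendix D).

**Proposition 4.** *If $Y$ is scalar and $(X,Y)$ has a log-concave density that is even in $y$, then $\mathcal R^2(X,Y-E[Y|X])\le1/2$. Equality holds for (2.3) with $k=1$.*

Finally, Xu, Meng, and Yu also considered multiplicative residuals, such as $\theta/E[\theta|Y_{\rm mis}]$. Our argument relies on translations and does not treat them.

## APPENDIX A. A BOUND ON THE VARIANCE LEFT BY LINEAR REGRESSION

Notation is local to each appendix.

### A.1 Moment Coordinates

Let $e^{-U}$ be a smooth probability density on $\mathbb R^d$ with mean zero and $\kappa_0I\le\nabla^2U\le\kappa_1I$, where $\kappa_0>0$. Expectations and $\|\cdot\|$ refer to this density and its $L^2$ norm. Put $\partial_j=\partial/\partial y_j$, and let $\delta_j=(\partial_jU)-\partial_j$ be its adjoint. In this subsection repeated indices are summed.

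**Lemma A.1.** *There is a smooth symmetric matrix field $\tau$, with $\kappa_1^{-1}I\le\tau\le\kappa_0^{-1}I$, that has the following properties.*

(i) *$E[yF]=E[\tau\nabla F]$ for smooth $F$ such that $F$ and $\nabla F$ grow at most polynomially.*

(ii) *For $u\in C_c^\infty$, put $M=\tau(\nabla^2u)\tau$, $w_i=\delta_jM_{ij}$, and $f=\delta_iw_i$. Then for smooth $F$,*

$$E[fF]=E[w\cdot\nabla F]=E\,\mathrm{tr}(M\nabla^2F),\tag{A.1}$$

*and*

$$E[w^\top(\nabla^2U)w]+E\,\mathrm{tr}\{(\nabla^2U)M\tau^{-1}M\}\le Ef^2.\tag{A.2}$$

(iii) *These functions $f$ are dense in the orthogonal complement of the affine functions in $L^2$.*

This lemma is not new. Part (i) is Fathi's (2019) Stein kernel, built from the moment map of Cordero-Erausquin and Klartag (2015). Parts (ii) and (iii) are the tensor estimate and density argument of OpenAI (2026), which works with even densities; see Liu, Sun, and Xiong (2026) for the centered setting. We prove the version we need.

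*Proof of (i).* Caffarelli's contraction theorem states that the Brenier map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{\beta/\alpha}$-Lipschitz if $\nabla^2V_0\le\beta I$ and $\nabla^2V_1\ge\alpha I>0$ (Caffarelli 2000; Chewi and Pooladian 2023).

Let $\mathcal C$ consist of the functions $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$, and $\kappa_1^{-1}I\le\nabla^2\psi\le\kappa_0^{-1}I$ in the weak sense. This set is convex and compact in $C^1_{\rm loc}$. For $\psi\in\mathcal C$, let $W$ have density proportional to $e^{-\psi}$. Apply the contraction theorem to the Brenier map from the law of $W$ to $e^{-U}$, and to its inverse. The map must have the form $\nabla\tilde\psi(\cdot-z_0)$, with unique $\tilde\psi\in\mathcal C$ and $z_0$. Since $E\nabla\tilde\psi(W-z_0)=0$, strong convexity gives

$$|z_0|\le\kappa_1|E\nabla\tilde\psi(W)|.$$

The right side is bounded over $\mathcal C$. Compactness and uniqueness of Brenier maps therefore make $\psi\mapsto\tilde\psi$ continuous, and the Schauder–Tychonoff theorem gives a fixed point. At that point $z_0=0$, because $E\nabla\psi(W)=0$.

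Thus $y=\nabla\psi(z)$ carries the law of $W$ to $e^{-U}$, and

$$\log\det\nabla^2\psi=U(\nabla\psi)-\psi+\text{constant}.\tag{A.3}$$

The function $\psi$ is strictly convex and the right side is locally Lipschitz. Interior regularity (Caffarelli 1990) and Schauder estimates show that $\psi$ is smooth.

Set $\tau=\nabla^2\psi$, regarded as a function of $y$, and $D_i=\partial/\partial z_i=\tau_{ij}\partial_j$. Integration by parts in $z$ shows that $D_i$ has adjoint $y_i-D_i$, which gives (i).

*Proof of (ii).* Two integrations by parts give (A.1). They also give the standard identity

$$Ef^2=E[w^\top(\nabla^2U)w]+E[\partial_iw_j\,\partial_jw_i].\tag{A.4}$$

Subscripts on $u$ will denote $y$-derivatives, and those on $\psi$ will denote $z$-derivatives. Put $S=\nabla^2u$. Comparing the two expressions for the adjoint of $D_b$ gives $\delta_j(\tau_{bj}F)=(y_b-D_b)F$. Hence

$$w_i=(y_b-D_b)D_iu_b=D_i(y_bu_b-u-D_bu_b).$$

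So $K_{ij}=D_jw_i$ is symmetric, and $K_{ij}=M_{ij}+(y_b-D_b)D_jD_iu_b$.

Obtain $\hat S$ and $R$ from $\nabla^2u$ and $\nabla^3u$ by applying $\tau^{1/2}$ in every index. Obtain $C$ from $(\psi_{ijk})$ by applying $\tau^{-1/2}$ in every index. These three tensors are fully symmetric. Put $P_{ijk}=\hat S_{ia}C_{ajk}$ and $P'_{ijk}=P_{jik}$. Since $D_jD_iu_b=\psi_{ija}u_{ab}+\tau_{ia}\tau_{jc}u_{abc}$,

$$E\,\mathrm{tr}(KS)=E\bigl[\mathrm{tr}(MS)+(D_jD_iu_b)(D_bS_{ij})\bigr]=E\bigl[|\hat S|^2+\langle P,R\rangle+|R|^2\bigr].$$

Also $\partial_iw_j\,\partial_jw_i=|\tau^{-1/2}K\tau^{-1/2}|^2\ge2\,\mathrm{tr}(KS)-|\hat S|^2$. Therefore

$$E[\partial_iw_j\,\partial_jw_i]\ge E\bigl[|\hat S|^2+2\langle P,R\rangle+2|R|^2\bigr].\tag{A.5}$$

Write $\tau^{ab}$ for the entries of $\tau^{-1}$. Differentiating (A.3) twice gives

$$\{\tau(\nabla^2U)\tau\}_{ij}=\tau_{ij}-\tau^{ac}\tau^{be}\psi_{abi}\psi_{cej}-\delta_a\psi_{aij}.$$

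Multiply by $(S\tau S)_{ij}$, take expectations, and integrate the last term by parts. The derivatives of the two factors $S$ contribute $2\langle P,R\rangle$, and that of $\tau$ contributes $\langle P,P'\rangle$. Thus

$$E\,\mathrm{tr}\{(\nabla^2U)M\tau^{-1}M\}=E\bigl[|\hat S|^2-|P|^2-2\langle P,R\rangle-\langle P,P'\rangle\bigr].\tag{A.6}$$

The right side of (A.5) exceeds that of (A.6) by $2E|R+(P+P')/2|^2\ge0$. Together with (A.4), this proves (A.2).

*Proof of (iii).* By (A.1), every $f$ is orthogonal to the affine functions. Conversely, suppose that $g\in L^2$ is orthogonal to every $f$. Then $g$ weakly solves an elliptic equation with smooth coefficients and principal symbol $(\xi^\top\tau\xi)^2$, so it is smooth.

Let $\chi(y)=\chi_0(y/\rho)$, where $\chi_0\in C_c^\infty$ takes values in $[0,1]$ and equals one near the origin. Put $A=\|\chi^2\nabla^2g\|$ and $B=\|\chi\nabla g\|$. Taking $u=\chi^4g$ and $F=g$ in (A.1) gives

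$$A\le c\,(B/\rho+\rho^{-2}),$$

where $c$ does not depend on $\rho$. Expanding $E[D_i(\chi^2g\,\partial_ig)]=E[y_i\chi^2g\,\partial_ig]$ gives

$$B^2\le c\,\bigl(B\,\|\chi|y|g\|+B/\rho+A\bigr).$$

By dominated convergence, $\|\chi|y|g\|=o(\rho)$ as $\rho\to\infty$. The two inequalities then give $B=o(\rho)$ and $A\to0$. Hence $g$ is affine. ∎

### A.2 Potentials That Are Sums of Exponentials

The next lemma adapts the summand-by-summand argument of OpenAI (2026) from even powers to exponentials.

**Lemma A.2.** *Let $\ell_i$ be finitely many affine functions on $\mathbb R^d$, with gradients $p_i$, such that $\max_i\ell_i(y)\ge\epsilon|y|-c_0$ for some $\epsilon>0$ and $c_0$. For $p_0\in\mathbb R^d$, let $y$ have density proportional to $\exp\{-p_0\cdot y-\sum_ie^{\ell_i}\}$. Put*

$$\alpha_i=Ee^{\ell_i}>0,\qquad\beta_i=\mathrm{cov}(\ell_i,e^{\ell_i})\ge0.$$

*Then $\sum_i\beta_i=d$, and for all real $c_i$,*

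$$\min_{L\ \rm affine}E\Bigl(\sum_ic_ie^{\ell_i}-L\Bigr)^2\le\sum_ic_i^2\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}.\tag{A.7}$$

*Proof.* The first claim is the identity $E[(y-Ey)\cdot\nabla U]=d$ for the potential $U$ of this density.

To apply Lemma A.1 we truncate the exponential. Let $\zeta$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Define $v=v_N$ by $v''(s)=e^s\zeta(s-N)$ and $v(-\infty)=v'(-\infty)=0$. Then $0\le v''\le v'\le v$, all three equal $e^s$ for $s\le N$, and $v_N$ increases with $N$. The potential

$$U_N=p_0\cdot y+\sum_iv(\ell_i)+|y|^2/N$$

satisfies the hypotheses of Lemma A.1 after normalization and translation. Write $E_N$ for its expectation, and put

$$\lambda_i=\frac{\beta_i}{\alpha_i+\beta_i},\qquad F_N=\sum_ic_i\{\lambda_iv'(\ell_i)+(1-\lambda_i)v(\ell_i)\}.$$

Use the gradient form of (A.1) for the terms $v'(\ell_i)$, and the Hessian form for the terms $v(\ell_i)$:

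$$E_N[fF_N]=\sum_ic_iE_N\bigl[v''(\ell_i)\{\lambda_i\,p_i\cdot w+(1-\lambda_i)\,p_i^\top Mp_i\}\bigr].$$

We have $(p_i^\top Mp_i)^2\le(p_i^\top\tau p_i)(p_i^\top M\tau^{-1}Mp_i)$ and $\sum_iv''(\ell_i)p_ip_i^\top\le\nabla^2U_N$. The Cauchy–Schwarz inequality and (A.2) therefore give

$$(E_N[fF_N])^2\le E_Nf^2\cdot\sum_ic_i^2\bigl\{\lambda_i^2E_Nv''(\ell_i)+(1-\lambda_i)^2E_N[v''(\ell_i)\,p_i^\top\tau p_i]\bigr\}.$$

By (i), the last expectation equals $\mathrm{cov}_N\{\ell_i,v'(\ell_i)\}$. By (iii), the sum bounds the squared distance from $F_N$ to the affine functions. That distance is determined by the first two moments of $(y,F_N)$.

Now let $N\to\infty$. For $N\ge N_0$, all the unnormalized integrands involved are bounded by a constant multiple of

$$(1+|y|^2)\exp\Bigl\{|p_0||y|-\tfrac12\sum_iv_{N_0}(\ell_i)\Bigr\}.$$

This is integrable for large $N_0$, since $v_{N_0}(s)\ge e^{N_0}(s-N_0)$. Dominated convergence gives (A.7), because $\lambda_i^2\alpha_i+(1-\lambda_i)^2\beta_i=\alpha_i\beta_i/(\alpha_i+\beta_i)$. ∎

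## APPENDIX B. PROOF OF THE BOUND (2.1)

### B.1 From Total Variation to Maximal Correlation

**Lemma B.1.** *Let $X$ have a smooth density $e^{-\varphi}$ on an open convex set, with $\nabla^2\varphi$ positive definite. Let $W$ have conditional density $q_x$ given $X=x$, where $x\mapsto q_x$ is continuously differentiable into $L^1$. Suppose that for every $x$ and every direction $\xi$,*

$$\tfrac12\|\partial_\xi q_x\|_1\le\Lambda\,\{\xi^\top\nabla^2\varphi(x)\,\xi\}^{1/2}.\tag{B.1}$$

*Then $\{1-\mathcal R^2(X,W)\}^{-1}\le1+(\sqrt{12}\,\Lambda+1/\sqrt5)^2$.*

*Proof.* In (1.1) it suffices to take $0\le g\le1$. Let $G_x$, $Q_x$, and $\sigma(x)$ be the distribution function, quantile function, and standard deviation of $g(W)$ given $X=x$. Define

$$h(x)=\int_0^16u(1-u)\,Q_x(u)\,du=\int_0^1\{1-3G_x(s)^2+2G_x(s)^3\}\,ds.$$

This is the classical $L$-functional for logistic location. Its weight integrates to one, and $\int_0^1\{6u(1-u)-1\}^2du=1/5$. Hence

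$$|h(x)-E[g(W)|X=x]|\le\sigma(x)/\sqrt5.\tag{B.2}$$

Because $\partial_\xi q_x$ integrates to zero, $|\partial_\xi G_x(s)|\le\frac12\|\partial_\xi q_x\|_1$. Also, by the usual bound on Gini's mean difference,

$$6\int_0^1G_x(1-G_x)\,ds=6\int_0^1(2u-1)\,Q_x(u)\,du\le\sqrt{12}\,\sigma(x).$$

Differentiating the second expression for $h$ and using (B.1), we obtain

$$\nabla h^\top(\nabla^2\varphi)^{-1}\nabla h\le12\Lambda^2\sigma^2.$$

By (2.4), $\mathrm{var}\,h(X)\le12\Lambda^2E\sigma^2(X)$. Together with (B.2), this gives

$$\mathrm{var}\,E[g(W)|X]\le(\sqrt{12}\,\Lambda+1/\sqrt5)^2E\sigma^2(X).$$

Adding $E\sigma^2(X)$ to both sides finishes the proof. ∎

### B.2 Passing to Limits

For a density $\pi$ of $(X,Z)$ with $E|Z|<\infty$, write $\mathcal R_\pi=\mathcal R(X,Z-E[Z|X])$.

**Lemma B.2.** *If $\int(1+|z|)\,|\pi_j-\pi|\to0$, then $\mathcal R_\pi\le\liminf_j\mathcal R_{\pi_j}$.*

*Proof.* The functions $\int\pi_j\,dz$ and $\int z\pi_j\,dz$ converge in $L^1(dx)$. So the regression functions converge in probability under $\pi$. Since $\pi_j\to\pi$ in total variation, the joint laws of regressor and residual converge weakly. Maximal correlation is a supremum of correlations of bounded continuous functions, and so is lower semicontinuous under weak convergence. ∎

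### B.3 Completing the Proof

*Step 1: Reduction to a polytope.* Let $e^{-V}$ be the density of $(X,Y)$. Let $T$ equal $V(X,Y)$ plus an independent standard exponential variable. Put $Z=(Y,T)$ and $d=k+1$. Then $(X,Z)$ has density $e^{-t}$ on an open convex set, the interior of the epigraph of $V$. This density is log-concave, so all its moments are finite. The residual of $Y$ is a subvector of the residual of $Z$, and it suffices to treat the latter.

The open convex set is an increasing union of bounded open polytopes. The projection of such a polytope $\mathcal P$ onto the $x$-space is an increasing union of open convex sets $\Omega$ whose closures lie within that projection. By two applications of Lemma B.2, it suffices to treat

$$\pi(x,z)\propto e^{-t}\,\mathbf 1_{\mathcal P}(x,z)\,\mathbf 1_\Omega(x).$$

*Step 2: Softening the walls.* Write $\mathcal P=\{L_i<0\text{ for all }i\}$, with finitely many affine $L_i$. For an integer $j\ge1$ put $\ell_i=jL_i$ and $s_j=\sum_ie^{\ell_i}$, and define

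$$\pi_j(x,z)\propto\mathbf 1_\Omega(x)\exp\{-|x|^2/j-t-s_j(x,z)\}.$$

Since $\mathcal P$ is bounded, $\max_iL_i(x,z)\ge\epsilon|z|-c_0$ for $x\in\bar\Omega$, with some $\epsilon>0$ and $c_0$. Fix $j_0>2/\epsilon$. For $j\ge j_0$ we have $s_j\ge j_0(\epsilon|z|-c_0)$, so $e^{-t-s_j/2}$ has an exponentially decaying bound independent of $j$ and $x$. Moreover, $s_j\to0$ in $\mathcal P$ and $s_j\to\infty$ outside $\bar{\mathcal P}$. Hence $\pi_j\to\pi$ in the sense of Lemma B.2.

We also have

$$\eta_j:=\sup_{x\in\Omega}E_{\pi_j}[s_j\mid X=x]\longrightarrow0.\tag{B.3}$$

Indeed, let $x_j\to x\in\bar\Omega$ along a subsequence. The section of $\mathcal P$ at $x$ is nonempty and open, and its boundary is null. By dominated convergence, $\int s_je^{-t-s_j}dz$ evaluated at $x_j$ tends to zero, while $\int e^{-t-s_j}dz$ has a positive limit. Compactness of $\bar\Omega$ gives (B.3).

*Step 3: The speed of the residual distribution.* Fix $j$ and work under $\pi_j$. Let $e^{-\varphi}$ be the density of $X$, let $\mu(x)=E[Z|X=x]$, and let $q_x$ be the conditional density of $Z-\mu(x)$. The tails in $z$ are doubly exponential. Thus we may differentiate under all the integrals below, and $x\mapsto q_x$ is continuously differentiable into $L^1$.

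Fix $x$ and a direction $\xi$. Let $c_i$ be the derivative of $\ell_i$ in the direction $(\xi,\partial_\xi\mu(x))$, and put $F=\sum_ic_ie^{\ell_i}$. In the rest of this step, all moments are conditional on $X=x$. Differentiating the residual density gives

$$\partial_\xi q_x(w)=-\{F(x,w+\mu(x))-EF\}\,q_x(w).\tag{B.4}$$

Since $\int w\,q_x(w)\,dw=0$ for all $x$, (B.4) implies $\mathrm{cov}(F,Z)=0$. So the best affine approximation to $F$ is its mean. Lemma A.2, applied to the conditional distribution of $Z$, now gives

$$\mathrm{var}\,F\le\sum_ic_i^2\frac{\alpha_i\beta_i}{\alpha_i+\beta_i},\qquad\sum_i\beta_i=d,\qquad\sum_i\alpha_i\le\eta_j.\tag{B.5}$$

In the integral defining $e^{-\varphi(x+s\xi)}$, replace $z$ by $z+s\,\partial_\xi\mu(x)$. Each $\ell_i$ becomes $\ell_i+sc_i$, and the term $t$ contributes only a linear function of $s$ to $\varphi$. Differentiate twice at $s=0$, and then use (B.5) and the Cauchy–Schwarz inequality:

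$$\xi^\top\nabla^2\varphi\,\xi-\frac{2|\xi|^2}j=\sum_ic_i^2\alpha_i-\mathrm{var}\,F\ge\sum_i\frac{c_i^2\alpha_i^2}{\alpha_i+\beta_i}\ge\frac{(\sum_i|c_i|\alpha_i)^2}{d+\eta_j}.$$

On the other hand, (B.4) gives $\frac12\|\partial_\xi q_x\|_1\le E|F|\le\sum_i|c_i|\alpha_i$. Hence $\nabla^2\varphi$ is positive definite, and (B.1) holds with $\Lambda^2=d+\eta_j$.

*Step 4: Conclusion.* Lemma B.1, followed by (B.3) and Lemma B.2, gives

$$\frac1{1-\mathcal R_\pi^2}\le12d+2\sqrt{12d/5}+\frac65\le15d.$$

The last inequality holds because $d=k+1\ge2$. This proves (2.1). ∎

## APPENDIX C. PROOF OF PROPOSITION 3

Let $\Phi$ be the standard normal distribution function.

(a) The upper bound is Corollary 2. For the second claim, take covariates $1$ and $-\epsilon$, with both responses positive. The posterior is proportional to $\Phi(\theta)\Phi(-\epsilon\theta)$. As $\epsilon\downarrow0$, the variable $\epsilon\theta$ has a nondegenerate limit, so $\mathrm{var}\,\theta\to\infty$. Since $\mathrm{var}(\theta|Y_{\rm mis})\le1$, (1.1) gives $t_{\rm DA}\ge\mathrm{var}\,\theta$.

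(b) Let $G(z)$ be the variance of $N(z,1)$ truncated to $(0,\infty)$. It is also the derivative of the truncated mean, and $(\log\Phi)''=G-1$. The function $G$ increases from 0 to 1 (Sampford 1953), and $G(0)=1-2/\pi$. The posterior $e^{-\varphi}\propto\{\Phi(\theta)\Phi(-\theta)\}^{n/2}$ therefore satisfies

$$n/\pi\le\varphi''(\theta)=\tfrac n2\{2-G(\theta)-G(-\theta)\}\le n.\tag{C.1}$$

The conditional distribution of $Y_{\rm mis}$ has Fisher information $n-\varphi''$ about $\theta$. For bounded $g$, the function $h(\theta)=E[g(Y_{\rm mis})|\theta]$ thus satisfies $h'^2\le(n-\varphi'')\,\mathrm{var}(g|\theta)$. By (2.4) and (C.1), $\mathrm{var}\,h\le(\pi-1)E\,\mathrm{var}(g|\theta)$. Hence $t_{\rm DA}\le\pi$.

For each unit with a positive response, both residual schemes have the form $\tilde Y_{{\rm mis},i}=Y_{{\rm mis},i}-\mu_i(\theta)$. Here $\mu_i$ is increasing and $\mu_i'\ge b$ on $[-1,1]$; for the exact DRA take $b=G(-1)$.

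Let $\theta,\theta'$ be consecutive draws in stationarity, and let $f(\theta)$ be $\theta$ clipped to $[-1,1]$. Almost surely, $\tilde Y_{{\rm mis},i}+\mu_i(\theta')>0$ for every positive unit. So if $|\theta|\le1$ and $f(\theta)-f(\theta')>s>0$, all $n/2$ positive units have $Y_{{\rm mis},i}>bs$. Given such a $\theta$, this has probability

$$\{\Phi(\theta-bs)/\Phi(\theta)\}^{n/2}\le e^{-nbs/8},$$

because $\log\Phi$ is concave and $(\log\Phi)'(1)>1/4$.

By symmetry and (C.1), $P(|\theta|>1)\le2e^{-n/(2\pi)}$. Since $\theta$ and $\theta'$ are conditionally independent and identically distributed given $\tilde Y_{\rm mis}$,

$$E\,\mathrm{var}\{f(\theta)|\tilde Y_{\rm mis}\}=E\{f(\theta)-f(\theta')\}_+^2\le\frac{128}{n^2b^2}+8e^{-n/(2\pi)}.$$

Finally, $\varphi''\le n$ bounds the posterior density by $\sqrt{n/(2\pi)}$. So $P(|\theta|\ge n^{-1/2})\ge1-\sqrt{2/\pi}>1/5$, and $\mathrm{var}\,f(\theta)\ge1/(5n)$. By (1.1), the relaxation time is at least $cn$, with $c$ depending only on $b$. ∎

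## APPENDIX D. PROOF OF PROPOSITION 4

By symmetry, the residual is $Y$. Introduce $T$ as in Appendix B.3, but now attach it to the regressor. Given $(X,T)$, the variable $Y$ is uniform on an interval $(-S,S)$. With $A=|Y|$, it follows that $\mathcal R(X,Y)\le\mathcal R(S,A)$.

The density of $A$ is $q(a)=E[S^{-1}\mathbf 1\{S>a\}]$. It is log-concave on $(0,\infty)$, because marginals of log-concave densities are log-concave. For $s\ge a$,

$$P(S>s\mid A=a)=q(s)/q(a).$$

Given $A=a$, the variable $S$ is therefore stochastically increasing in $a$, while log-concavity makes $S-a$ stochastically decreasing. So every conditional quantile of $S$ is 1-Lipschitz in $a$.

The step $S\to A$ multiplies $S$ by an independent uniform variable on $(0,1)$. Hence the operator $K$ of the chain $A\to S\to A$ contracts Lipschitz constants by a factor of $1/2$. For Lipschitz $g$ with mean zero,

$$\|K^jg\|\le2^{-j}\,\mathrm{Lip}(g)\,(\mathrm{var}\,A)^{1/2}\quad\text{for all }j.$$

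Such $g$ are dense among the mean-zero functions, and $K$ is self-adjoint. The spectral theorem gives $\mathcal R^2(S,A)=\|K\|\le1/2$. Section 2.2 supplies the matching lower bound. ∎
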